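# How Many Means Can Be Estimated from Strongly Mixing Data? A Sharp Threshold, with an Application to the Bernstein Density Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximal inequality for $N$ bounded functions of a stationary $\alpha$-mixing sequence in which the mixing term does not depend on $N$. Without any mixing rate, the sample means of polynomially many such functions converge uniformly almost surely, and polynomial growth cannot be relaxed. At mixing rate $h^{-b}$, uniform consistency holds when $\log N$ is below a small multiple of $\log^2 n$, and no estimator achieves it over this class of processes above a large multiple. In contrast, $\beta$-mixing at any rate allows $\log N=o(n)$. For $b>1$ the minimax risk is $\sqrt{\log N/n}\,\exp\{\Theta(\log N/\log n)\}$, up to constant factors and until it reaches order one. For $b>1$ the bracketing central limit theorem also holds for bounded classes with entropy $o(\log^2(1/\varepsilon))$, and it can fail with entropy $O(\log^2(1/\varepsilon))$. The same dimension threshold governs the simultaneous estimation of smooth low-dimensional copula densities, and the rank-based Bernstein estimator attains it.

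**Key words:** $\alpha$-mixing; maximal inequality; high dimension; minimax risk; empirical process; Bernstein polynomial; copula.

## 1 Introduction

Strong mixing, or $\alpha$-mixing, is the weakest of the classical mixing conditions and a standard assumption in nonparametric time series analysis. Bouezmarni, Rombouts, and Taamouti (2008) use it to carry the Bernstein density copula of Sancetta and Satchell (2004) over to dependent data. They take a fixed dimension and exponentially decaying coefficients, and their uniform convergence result rests on an inequality of Liebscher (1996) for a single sum. Behind such results lies a basic question: from $n$ strongly mixing observations, how many expectations can be estimated at once? For copulas, this number $N$ counts the cells of a grid and the groups of series under study.

Three answers are available for bounded functions. First, under the stronger $\beta$-mixing condition, the coupling of Berbee (1979) bounds the expected maximal error by $\beta(q)+K\sqrt{q\log(2N)/n}$ for any gap $q$; see Yu (1994) and Doukhan, Massart, and Rio (1995). Hence $\log N=o(n)$ suffices at any rate. No such dimension-free coupling exists under $\alpha$-mixing (Dehling, 1983). Second, exponential $\alpha$-mixing gives the Bernstein inequality of Merlevède, Peligrad, and Rio (2009). Dedecker, Kroll, Merlevède, and Wendler (2026) deduce from it a maximal inequality and a bracketing central limit theorem close to that of Ossiander (1987). Third, when $\alpha(h)=O(h^{-b})$, the Fuk–Nagaev inequality of Rio (2017) and a union bound give consistency for $N=o(n^b)$. They give the i.i.d. rate for $N$ up to about $n^{(b-1)/2}$. Accordingly, the central limit theorems of Andrews and Pollard (1994) and Ben Hariz (2005) tie the bracketing numbers to the value of $b$. For recent related work, see Hill (2025) and Lovas and Tukora (2026).

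We show that the third answer is far from the truth, and that the first does not extend to $\alpha$-mixing. Let $a(h)\downarrow0$ bound the mixing coefficients, and let it satisfy a regularity condition that covers polynomial and logarithmic rates. Then, up to constant factors, the threshold for uniformly consistent estimation of $N$ bounded means is

$$\log N\asymp \log n\,\log\frac1{a(n)} .$$

Sample means succeed below it, and no estimator succeeds over the whole class of processes above it. For rates $h^{-b}$ with $b>1$, we also find the minimax risk and the entropy threshold for the bracketing central limit theorem. In particular, the i.i.d. rate holds for every polynomial $N$ as soon as $b>1$, whereas the theorem of Doukhan, Massart, and Rio (1995) has no analogue at any polynomial $\alpha$-mixing rate.

The upper bounds come from one observation. The rare events that give a single sum its heavy tail can be chosen to be the same for all functions, so they need to be paid for only once. The proof draws on several earlier ideas. Strong mixing is "$\rho$-mixing except on small sets", as discussed by Bradley and Peligrad (1986) and Bradley (2005, Section 2.4). We obtain a quantitative version from Grothendieck's theorem, in the spirit of the Hilbert space covariance inequality of Dehling and Philipp (1982). Recursive halving is standard for $\rho$-mixing moments (Shao, 1995), and the passage from quantiles to moments follows Hoffmann-Jørgensen (1974). The new step is a trimming rule that discards only a small fraction of the observations, however many scales are involved.

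Section 2 fixes the notation and defines the estimator. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Mixing conditions and Bernstein copula estimator

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary. Write

$$\alpha(h)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \rho(h)=\sup|\mathrm{Corr}(F,G)|,$$

where $A$ and $F$ depend on $(X_t)_{t\le0}$, and $B$ and $G$ depend on $(X_t)_{t\ge h}$. We use three standard facts (Bradley, 2005; Rio, 2017):

- $\alpha(h)\le\rho(h)$.
- $|\mathrm{Cov}(F,G)|\le4\alpha(h)\|F\|_\infty\|G\|_\infty$.
- For a vector of countably many independent sequences, $\rho(h)$ is the supremum of the coefficients of the components (Csáki and Fischer, 1963).

For a finite set $\mathcal G$ of measurable functions with values in $[0,1]$, let

$$\Delta_n(\mathcal G)=\max_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^n g(X_t)-Eg(X_0)\Big| .$$

Given a nonincreasing sequence $a(h)>0$, consider all stationary sequences in $[0,1]^N$ with $\alpha(h)\le a(h)$ for all $h\ge1$. Over this class, define

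$$\mathcal R_n(N)=\inf_{\hat\mu}\sup E\|\hat\mu-EX_0\|_\infty ,$$

where $\hat\mu$ ranges over all estimators based on $X_1,\dots,X_n$. Let $\overline{\mathcal R}_n(N)\ge\mathcal R_n(N)$ be the worst-case risk of the sample mean. It bounds $E\Delta_n(\mathcal G)$ whenever $|\mathcal G|\le N$ and $\alpha\le a$. Our regularity condition is

$$0<a(h)<1,\qquad a(h)\downarrow0,\qquad a(h^2)\ge a(h)^\nu\ \text{ for some }\nu\ge1\text{ and all large }h. \tag{1}$$

It allows the rates $h^{-b}$, $(\log h)^{-b}$ and $\exp\{-(\log h)^b\}$ for every $b>0$.

For the copula application, $X_t\in\mathbb R^D$ has continuous margins $F_j$ with empirical counterparts $F_{nj}$. Fix $d\ge2$. For a set $A$ of $d$ coordinates, let $C_A$ be their copula and $c_A$ its density. Let $\hat C_A$ be the empirical distribution of the pseudo-observations $(F_{nj}(X_{tj}))_{j\in A}$. The rank-based Bernstein density copula of order $k$ is

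$$\hat c_A(s)=k^d\sum_{\upsilon\in\{0,\dots,k-1\}^d}\hat C_A(B_\upsilon)\prod_{j=1}^d\binom{k-1}{\upsilon_j}s_j^{\upsilon_j}(1-s_j)^{k-1-\upsilon_j}, \tag{2}$$

where $B_\upsilon=\prod_j(\upsilon_j/k,(\upsilon_j+1)/k]$.

Below, $\kappa$ and $K$ denote small and large positive constants. They may change between occurrences, and they never depend on $n$, $N$, $D$, $k$, $p$ or $q$.

## 3 Main results

We first prove the maximal inequality, and then construct the processes that show it is sharp. The thresholds follow by combining the two. The following lemma uses a single mixing coefficient, and its trimmed set does not depend on $g$.

**Lemma 1** (Trimming). *For each $\eta\in(0,1/2]$ there is a constant $K$ with the following property. Let $p\ge K$, and let $(\xi_i)_{i\in\mathbb Z}$ be stationary with $\alpha(1)\le\alpha$. There are events $E_i$, which are translates of one event in $\sigma(\xi)$, and random sets $T_m\subset\{1,\dots,m\}$ such that*

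$$P(E_i)\le K^p\alpha,\qquad |T_m|\le16\sum_{i=1}^m\mathbf 1_{E_i}.$$

*Moreover, for every $m$ and every measurable $g$ with values in $[0,1]$, with $\mu=Eg(\xi_0)$ and $\sigma^2=\mathrm{Var}\,g(\xi_0)$,*

$$\Big\|\Big(\sum_{i\le m,\ i\notin T_m}g(\xi_i)-m(\mu+K^p\alpha)\Big)_+\Big\|_p\le K\big(\sigma\sqrt{pm}+p\,m^\eta\big). \tag{3}$$

**Proof.** Choose $\omega\in(0,1)$ and $p_0\ge2$, depending only on $\eta$, such that $10^{1/p_0}(1+\omega)\le(3/2)^{\eta/2}$. Let $p\ge p_0$ and put

$$\gamma=(\omega/4)^{p/2},\qquad \delta=8\alpha/\gamma,\qquad \tau=4\alpha/\gamma .$$

*Step 1: exceptional events.* Let $\mathcal A=\sigma(\xi_i:i\le0)$ and $\mathcal B=\sigma(\xi_i:i\ge1)$. Covariance is a bilinear form of norm at most $4\alpha$ on $L^\infty(\mathcal A)\times L^\infty(\mathcal B)$.

Grothendieck's factorization theorem (Pisier, 2012, Theorem 1.1) states that a real bilinear form $\phi$ on a product of two spaces of continuous functions on compact sets satisfies

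$$|\phi(f,f')|\le2\|\phi\|\,\Lambda^-(f^2)^{1/2}\Lambda^+(f'^2)^{1/2}$$

for some positive functionals $\Lambda^\pm$ of norm one. It applies to $L^\infty$ spaces by the Gelfand representation. Each $\Lambda^\pm$ is the sum of integration against a density $\psi^\pm\ge0$, with $E\psi^\pm\le1$, and a part carried by events of arbitrarily small probability (Yosida and Hewitt, 1952). Set $f$ and $f'$ to zero on these events and let their probabilities tend to zero. This gives

$$|\mathrm{Cov}(f,f')|\le8\alpha\,(E\psi^-f^2)^{1/2}(E\psi^+f'^2)^{1/2}. \tag{4}$$

For $l\ge1$ define

$$G_l^-=\{\delta\,E(\psi^-\mid\xi_{1-l},\dots,\xi_0)\le1\},\qquad G_l^+=\{\delta\,E(\psi^+\mid\xi_1,\dots,\xi_l)\le1\}.$$

Let $E_0$ be the event that at least one of these events fails, and let $E_i$ be its translate by $i$. Doob's maximal inequality gives $P(E_i)\le2\delta$.

Let $f$ be a bounded function of $\xi_{1-l},\dots,\xi_0$ that vanishes outside $G_l^-$. Let $f'$ be a bounded function of $\xi_1,\dots,\xi_{l'}$ that vanishes outside $G_{l'}^+$. Then (4) yields

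$$|\mathrm{Cov}(f,f')|\le\gamma\|f\|_2\|f'\|_2. \tag{5}$$

*Step 2: the trimmed set.* Let $I$ be an integer interval with $|I|\ge2$. A cut $i\in I$ divides it into nonempty intervals $I'=I\cap(-\infty,i]$ and $I''=I\setminus I'$.

Call the cut *admissible* if both parts have length at most $2|I|/3$. There are at least $|I|/4$ admissible cuts. Call the cut *good* for $I$ if the translates by $i$ of $G^-_{|I'|}$ and $G^+_{|I''|}$ both occur. Call $I$ *bad* if more than half of its admissible cuts are not good. Whether $I$ is bad depends only on $(\xi_i)_{i\in I}$.

Let $T_I$ be the union of all bad subintervals of $I$, including $I$ itself if it is bad. A bad interval $H$ contains at least $|H|/8$ indices $i$ for which $E_i$ occurs. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence

$$|T_I|\le16\sum_{i\in I}\mathbf 1_{E_i}.$$

We take $T_m=T_{\{1,\dots,m\}}$.

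*Step 3: a quantile bound.* Define

$$Y_I=\Big(\sum_{i\in I\setminus T_I}g(\xi_i)-|I|(\mu+\tau)\Big)_+ .$$

This is a function of $(\xi_i)_{i\in I}$, and it vanishes if $I$ is bad. Since $g\ge0$ and $T_I\supset T_{I'}\cup T_{I''}$, every cut satisfies

$$Y_I\le Y_{I'}+Y_{I''}. \tag{6}$$

We use the coupling of real variables by conditional quantiles (Peligrad, 2002; Rio, 2017, Chapter 5). Applied successively on an enlarged space, it gives independent variables $\zeta_i$, $i\in I$, distributed as $g(\xi_0)$ and with $E|\zeta_i-g(\xi_i)|\le4\alpha$. By Markov's inequality, $\sum_{i\in I}|\zeta_i-g(\xi_i)|$ exceeds $\tau|I|$ with probability at most $\gamma$.

Put $t_l=\sigma\sqrt{2l\log(1/\gamma)}+\log(1/\gamma)$. By Bernstein's inequality, $\sum_{i\in I}(\zeta_i-\mu)$ exceeds $t_{|I|}$ with probability at most $\gamma$. Trimming only decreases the sum, so

$$P(Y_I>t_{|I|})\le2\gamma. \tag{7}$$

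*Step 4: the recursion.* For $y,z,t\ge0$,

$$(y+z)^p\le(1+\omega)^p(y^p+z^p)+(2t/\omega)^p+\gamma^{-1}(yz)^{p/2}\mathbf 1_{\{y>t,\,z>t\}}. \tag{8}$$

To check this, suppose $y\ge z$. If $z\le\omega y$, the first term suffices. If $\omega y<z\le t$, the second suffices. Otherwise both numbers exceed $t$, and $(y+z)^2\le4yz/\omega$.

Let $M_l=\max_{|I|\le l}\|Y_I\|_p$, so that $M_1\le1$. Fix $l\ge2$, and put $M=M_{\lfloor2l/3\rfloor}$ and $t=t_l$. Consider an admissible cut of an interval with $2\le|I|\le l$.

Let $f$ be $Y_{I'}^{p/2}\mathbf 1_{\{Y_{I'}>t\}}$ times the indicator of the translate of $G^-_{|I'|}$. Define $f'$ in the same way from $I''$ and $G^+_{|I''|}$. Both have $L^2$ norm at most $M^{p/2}$. By (7) and the Cauchy–Schwarz inequality, both have mean at most $(2\gamma M^p)^{1/2}$. Thus (5) gives $Eff'\le3\gamma M^p$, and (8) gives

$$E\big[\mathbf 1_{\{\text{the cut is good}\}}(Y_{I'}+Y_{I''})^p\big]\le5(1+\omega)^pM^p+(2t/\omega)^p .$$

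Either $Y_I=0$, or at least half of the admissible cuts are good. By (6), $Y_I^p$ is therefore at most twice the average, over the admissible cuts, of the variable in brackets. Taking expectations,

$$M_l\le(3/2)^{\eta/2}M_{\lfloor2l/3\rfloor}+4t_l/\omega .$$

Iterating from $l=m$ gives

$$M_m\le m^{\eta/2}+\frac4\omega\sum_{j\ge0:\,(3/2)^j\le m}(3/2)^{j\eta/2}\Big\{\sigma\sqrt{2m(2/3)^j\log(1/\gamma)}+\log(1/\gamma)\Big\}.$$

Since $\log(1/\gamma)=(p/2)\log(4/\omega)$, this is at most $K(\sigma\sqrt{pm}+pm^\eta)$. Finally, $\tau\le2\delta\le K^p\alpha$ for $K$ large enough. ∎

**Proposition 1** (Maximal Inequality). *For each $\eta\in(0,1/2]$ there is a constant $K$, depending only on $\eta$, such that the following holds. For every stationary sequence, every set $\mathcal G$ of $N$ functions with values in $[0,1]$, every real $p\ge1$ and all integers $1\le q\le n$,*

$$E\Delta_n(\mathcal G)\le K^p\alpha(q)+KN^{1/p}\Big\{\sqrt{\frac{p\,v_q}{n}}+p\Big(\frac qn\Big)^{1-\eta}\Big\}, \tag{9}$$

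*where $v_q=\max_{g\in\mathcal G}q^{-1}\mathrm{Var}\sum_{t=1}^qg(X_t)$.*

The first term of (9) contains no factor depending on $N$.

**Proof.** After enlarging $K$, it suffices to treat $n\ge2q$ and $p$ at least the constant of Lemma 1. Split the sample into $2m$ blocks of length $q$, where $m=\lfloor n/(2q)\rfloor\ge n/(4q)$. The leftover observations contribute at most $2q/n$.

The odd blocks $\xi_i$ form a stationary sequence whose first mixing coefficient is at most $\alpha(q)$. Let $\mathcal H$ consist of the block averages of the functions $g$ and $1-g$, for $g\in\mathcal G$. Their variances are at most $v_q/q$. Write $Y(f)$ for the variable inside the norm in (3). Then

$$\max_{f\in\mathcal H}\frac1m\sum_{i=1}^m\{f(\xi_i)-Ef(\xi_0)\}\le\frac{16}m\sum_{i=1}^m\mathbf 1_{E_i}+K^p\alpha(q)+\frac1m\max_{f\in\mathcal H}Y(f). \tag{10}$$

Take expectations, and use $E\max_fY(f)\le(2N)^{1/p}\max_f\|Y(f)\|_p$ together with (3). The even blocks are treated in the same way. ∎

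For the lower bounds, let $Q_\theta$, $0\le\theta\le1$, be the Farlie–Gumbel–Morgenstern copula with density $1+\theta(1-2u)(1-2v)$. Its $\chi^2$ divergence from $Q_0$ is $\theta^2/9$. The next lemma builds a sequence that is almost uncorrelated across every cut, but occasionally imitates another law for a long time.

**Lemma 2** (Hidden Regimes). *Let $\theta\in(0,1]$ and $\varepsilon\in(0,1/4]$, let $\ell\ge1$ and $J\ge0$ be integers, and put*

$$\lambda=\varepsilon^{2J+1}e^{-\theta^2\ell}/\ell. \tag{11}$$

*There is a stationary sequence $(Z_t)$ in $[0,1]^2$ such that:*

*(a) $\rho(1)\le26\varepsilon$, and $\rho(h)=0$ for $h\ge2^J\ell$;*

*(b) $Z_0$ has law $Q_{\theta'}$ with $\theta'\le\theta/2$;*

*(c) conditionally on an event of probability $\lambda$, the variables $Z_1,\dots,Z_{2^J\ell}$ are i.i.d. with law $Q_\theta$.*

**Proof.** For $0\le j\le J$, let $\ell_j=2^j\ell$ and $\lambda_j=\varepsilon^{2j+1}e^{-\theta^2\ell}/\ell$. Select each integer interval of length $\ell_j$ with probability $\lambda_j$, independently over all intervals and all $j$. Given the selection, let the $Z_t$ be independent, with law $Q_\theta$ if $t$ lies in a selected interval and law $Q_0$ otherwise.

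A given time is covered with probability at most $\pi=\sum_j\lambda_j\ell_j\le2\varepsilon\le1/2$, which proves (b). Selection of $\{1,\dots,\ell_J\}$ is the event in (c). No interval contains both $0$ and $\ell_J$, so $\rho(h)=0$ for $h\ge\ell_J$. It remains to bound $\rho(1)$.

Let $L$ be the number of times $t\le0$ covered by selected intervals that contain $0$. Let $R$ be the number of times $t\ge1$ covered by selected intervals that contain $1$. The past $(Z_t)_{t\le0}$ is a function of $L$, of the selected intervals inside $(-\infty,-1]$, and of independent noise. The future is similarly a function of $R$, of the selected intervals inside $[2,\infty)$, and of independent noise.

Let $F$ and $G$ be functions of the past and the future, with mean zero and variance one. Put

$$f(x)=E(F\mid L=x)-E(F\mid L=0),\qquad g(y)=E(G\mid R=y)-E(G\mid R=0).$$

The independence just described gives $\mathrm{Cov}(F,G)=\mathrm{Cov}(f(L),g(R))$.

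For $x\ge1$ let $w(x)=\sum_{j:\ell_j\ge x}\lambda_j$, so that $\sum_xw(x)=\pi$. Then

$$\tfrac12w(x)\le P(L=x)\le w(x),\qquad P(L=0)\ge\tfrac12 .$$

The lower bound on $P(L=x)$ comes from the event that exactly one selected interval contains $0$. Since $f(0)=0$ and $\mathrm{Var}f(L)\le1$, we have $Ef(L)^2\le2$. Therefore $\sum wf^2\le4$ and $\sum w|f|\le2\sqrt\pi$. The same bounds hold for $g$.

The values $L=x\ge1$ and $R=y\ge1$ are produced either by one interval or by two different intervals. Hence

$$P(L=x,R=y)\le w(x)w(y)+\sum_j\lambda_j\mathbf 1_{\{x+y=\ell_j\}},$$

and so

$$|\mathrm{Cov}(F,G)|\le8\pi+\sum_{j=0}^J\lambda_j\sum_{x+y=\ell_j}|f(x)g(y)|. \tag{12}$$

For $j\ge1$, one of $x$ and $y$ is at most $\ell_{j-1}$. If it is $x$, use

$$\lambda_j|f(x)g(y)|\le\tfrac\varepsilon2\{\lambda_{j-1}f(x)^2+\lambda_jg(y)^2\}.$$

These terms sum to at most $\frac\varepsilon2(\sum wf^2+\sum wg^2)\le4\varepsilon$. The symmetric case contributes another $4\varepsilon$.

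For $j=0$ we have $x\le\ell$. Given the intervals inside $(-\infty,-1]$, changing $L$ from $0$ to $x$ changes the law of at most $\ell$ observations from $Q_0$ to $Q_\theta$. The corresponding likelihood ratio has second moment at most $e^{\theta^2\ell}$. Thus

$$f(x)^2\le e^{\theta^2\ell}E(F^2\mid L=0)\le2e^{\theta^2\ell},$$

and likewise for $g$. The term $j=0$ in (12) is at most $2\lambda_0\ell e^{\theta^2\ell}=2\varepsilon$. Altogether, $\rho(1)\le8\pi+10\varepsilon\le26\varepsilon$. ∎

We use Lemma 2 in two ways, always with $n\le2^J\ell$ and $N\ge2/\lambda$. Take $N$ independent bivariate sequences, and let $g_i$ indicate that both entries of the $i$-th one are at most $1/2$. Under $Q_\theta$, the mean of $g_i$ is $1/4+\theta/16$.

*Failure of sample means.* Let all $N$ sequences be as in Lemma 2, with $\theta=1$. With probability at least $1-e^{-2}$, one of them is in the event (c). The first such sequence has a sample mean that concentrates at $5/16$, while its true mean is at most $9/32$. By Chebyshev's inequality, for all $n$ larger than an absolute constant,

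$$P\big(\Delta_n(\{g_1,\dots,g_N\})\ge1/64\big)\ge1/2. \tag{13}$$

*Failure of all estimators.* Let each sequence be either as in Lemma 2 or i.i.d. with law $Q_\theta$, and take $\varepsilon=a(2^J\ell)/26$, where $a\le1$. Every choice of types gives $\alpha(h)\le\rho(h)\le a(h)$ for all $h$. The two possible means of $g_i$ differ by at least $\theta/32$.

Now draw the types independently and uniformly. By (c), the Bayes error for one type is at least $\lambda/2$. By independence, all types are identified correctly with probability at most $(1-\lambda/2)^N\le e^{-1}$. An estimator with maximal error below $\theta/64$ identifies them all. Hence

$$\mathcal R_n(N)\ge\theta/128, \tag{14}$$

and the same bound holds for estimators that observe the bivariate sequences themselves.

We now turn to the thresholds, beginning with the case where no rate is assumed.

**Proposition 2** (Uniform a.s. Convergence Without a Rate). *Let $(X_t)$ be stationary with $\alpha(h)\to0$. If $\mathcal G_n$ are sets of functions with values in $[0,1]$ and $|\mathcal G_n|=O(n^r)$ for some $r$, then $\Delta_n(\mathcal G_n)\to0$ almost surely.*

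*Conversely, if $\log N_n/\log n$ is unbounded, there are a stationary sequence with $\rho(h)\to0$ and sets with $|\mathcal G_n|\le N_n$ for which $\Delta_n(\mathcal G_n)$ does not tend to zero in probability.*

**Proof.** Take $\eta=1/2$ and fix $p>2r+2$ large enough for Lemma 1. Given $\epsilon>0$, fix $q$ with $K^p\alpha(q)\le\epsilon$, and consider (10).

The block sequence is ergodic, so the first two terms have upper limit at most $17\epsilon$ almost surely. By (3) and Markov's inequality, the last term exceeds $\epsilon$ with probability $O(n^{r-p/2})$, which is summable. The even blocks behave in the same way. Thus $\limsup\Delta_n(\mathcal G_n)\le18\epsilon$ almost surely.

For the converse, choose $n_i\uparrow\infty$ with $\log N_{n_i}\ge i^2\log n_i$. Apply Lemma 2 with $\theta=\ell=1$, $J=\lceil\log_2n_i\rceil$ and $\varepsilon=e^{-i}/4$. Then $\log(2/\lambda)\le Ki\log n_i$, so $N_{n_i}\ge2/\lambda$ for large $i$. Take $N_{n_i}$ copies for each $i$, all independent. The resulting vector sequence has $\rho(h)\le\sup\{7e^{-i}:2n_i>h\}\to0$, and (13) holds along $n_i$. ∎

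**Proposition 3** (Dimension Threshold). *Under condition (1) there are constants $\kappa$ and $K$ such that:*

*(i) if $\log N_n\le\kappa\log n\,\log(1/a(n))$, then $\overline{\mathcal R}_n(N_n)\to0$;*

*(ii) if $\log N_n\ge K\log n\,\log(1/a(n))$, then $\mathcal R_n(N_n)\ge1/128$ for all large $n$.*

**Proof.** Put $H(h)=\log(1/a(h))$. By (1), $H(h)\to\infty$ and $H(h^2)\le\nu H(h)$ for large $h$. In particular, $H(h)$ is bounded by a power of $\log h$.

For (i), let $K_0\ge e$ be the constant in (9) for $\eta=1/2$. Take $q=\lceil\sqrt n\rceil$ and $p=H(q)/(2\log K_0)$. Then $K_0^pa(q)=a(q)^{1/2}\to0$. Since $H(q)\ge H(n)/\nu$, the choice $\kappa=1/(16\nu\log K_0)$ gives $N_n^{1/p}\le n^{1/8}$. As $v_q\le q$, the second term in (9) is $O(p\,n^{-1/8})$, which tends to zero.

For (ii), take $\theta=\ell=1$ and $J=\lceil\log_2n\rceil$, so that $n\le2^J\le n^2$. By (11),

$$\log(2/\lambda)\le2+(2J+1)\{\log26+\nu H(n)\}\le KH(n)\log n .$$

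Now apply (14). ∎

The processes used in (ii) satisfy $\rho(h)\le a(h)$. Assuming $\rho$-mixing at the same rate therefore does not move the threshold. For summable polynomial rates we can describe the whole transition.

**Proposition 4** (Minimax Rate). *Let $a(h)=a_0h^{-b}$ with $a_0\ge1$ and $b>1$. There are constants $\kappa$ and $K$ such that, for all $n,N\ge2$,*

$$\kappa\min\Big\{1,\sqrt{\frac{\log N}n}\,e^{\kappa\log N/\log n}\Big\}\le\mathcal R_n(N)\le\overline{\mathcal R}_n(N)\le K\sqrt{\frac{\log N}n}\,e^{K\log N/\log n}.$$

In particular, when $\log N=o(n)$, the i.i.d. rate $\sqrt{\log N/n}$ is attainable if and only if $N$ is bounded by a power of $n$.

**Proof.** Choose $\vartheta\in(1/(2b),1/2)$, and then $\eta$ with $(1-\vartheta)(1-\eta)>1/2$. Put $q=\lceil n^\vartheta\rceil$ in (9). If $\kappa_0$ is small and $p\le1+\kappa_0\log n$, both $K^p\alpha(q)$ and $p(q/n)^{1-\eta}$ are $O(n^{-1/2-\kappa_1})$ for some $\kappa_1>0$. Hence

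$$\sqrt n\,E\Delta_n(\mathcal G)\le KN^{1/p}\big(\sqrt{p\,v_q}+n^{-\kappa_1}\big),\qquad1\le p\le1+\kappa_0\log n. \tag{15}$$

The covariance inequality gives $v_q\le K$. The choice $p=1+\min(\log N,\kappa_0\log n)$ proves the upper bound.

For the lower bound, put $x=\log N/\log n$. The class contains all i.i.d. sequences, so $\mathcal R_n(N)\ge\kappa\min\{1,\sqrt{\log N/n}\}$ by the classical testing bounds (Tsybakov, 2009, Chapter 2). This settles the case where $x$ is below any fixed constant.

For larger $x$, we apply (14) with the smaller envelope $h^{-b}$. For an integer $0\le J\le\lceil\log_2n\rceil$, take

$$\ell=\lceil n2^{-J}\rceil,\qquad\theta^2=\min\{1,(\log n)/\ell\}.$$

Then $n\le2^J\ell\le3n$, and (11) gives $\log(2/\lambda)\le K_1(J+1)\log n$ for a constant $K_1$. If $x\ge2K_1$, the choice

$$J=\min\{\lfloor x/(2K_1)\rfloor,\lceil\log_2n\rceil\}$$

ensures $N\ge2/\lambda$.

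If $J=\lceil\log_2n\rceil$, then $\theta^2\ge\log2$. Otherwise $\theta^2\ge\min\{1,2^{J-1}(\log n)/n\}$, and $2^J\ge\kappa xe^{2\kappa x}$ for small $\kappa$. In both cases (14) gives the claim. ∎

The next result concerns infinite classes. Let $\mathbb G_nf=n^{-1/2}\sum_{t\le n}\{f(X_t)-Ef(X_0)\}$. Let $N_{[\,]}(\varepsilon)$ be the least number of brackets $[l,u]$ with $E(u-l)(X_0)\le\varepsilon$ needed to cover a class $\mathcal F$.

**Proposition 5** (Bracketing Central Limit Theorem). *Let $b>1$.*

*(i) Suppose that $(X_t)$ is stationary with $\alpha(h)=O(h^{-b})$, that the functions in $\mathcal F$ take values in $[0,1]$, and that $\log N_{[\,]}(\varepsilon)=o(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. Then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

*(ii) There are a stationary sequence with $\rho(h)\le h^{-b}$ and a countable class $\mathcal F$ with values in $[0,1]$ such that $\log N_{[\,]}(\varepsilon)=O(\log^2(1/\varepsilon))$, even for brackets of uniform width $\varepsilon$, and $\sup_{\mathcal F}|\mathbb G_nf|$ is not bounded in probability.*

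**Proof.** (i) If $|f|\le1$ and $E|f(X_0)|\le\varepsilon$, the autocovariances of $f(X_t)$ are bounded by $\min\{2\varepsilon,4\alpha(h)\}$. For such functions, $v_q\le K\varepsilon^{1-1/b}$.

For each $j$, take $N_j=N_{[\,]}(2^{-j})$ brackets with endpoints in $[0,1]$, and assign one to each $f$. Write $\pi_jf$ for its lower endpoint and $w_jf$ for its width. Let $j_n=\lceil\log_2n\rceil$.

For $j\le j_n$, there are at most $N_jN_{j-1}=e^{o(j^2)}$ differences $\pi_jf-\pi_{j-1}f$, each of $L^1$ norm at most $3\cdot2^{-j}$. Rescale them to $[0,1]$ and apply (15) with $p=1+\kappa_0j/3$. This gives

$$E\max_f|\mathbb G_n(\pi_jf-\pi_{j-1}f)|\le Ke^{o(j)}\big(2^{-j(1-1/b)/2}+n^{-\kappa_1}\big)\le K2^{-\kappa j}.$$

The same bound, with $j=j_n$, holds for the widths $w_{j_n}f$. Moreover,

$$|\mathbb G_n(f-\pi_{j_n}f)|\le|\mathbb G_nw_{j_n}f|+n^{-1/2}.$$

Summing over the levels, for every $i$,

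$$\limsup_nE^*\sup_f|\mathbb G_n(f-\pi_if)|\le K2^{-\kappa i}.$$

Finite-dimensional convergence holds for bounded functions because $\sum\alpha(h)<\infty$ (Ibragimov, 1962). Together with the last display, it implies weak convergence (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

(ii) For each $J\ge1$, apply Lemma 2 with $\theta=\ell=1$ and $\varepsilon=2^{-bJ}/26$. Take $N_J=\lceil2/\lambda\rceil\le e^{KJ^2}$ copies, with indicators $g_{J,i}$, and make all these sequences independent. The vector of all of them has $\rho(h)\le h^{-b}$.

Let $\mathcal F=\{2^{-J/4}g_{J,i}:J\ge1,\ i\le N_J\}$. The functions with $2^{-J/4}\le\varepsilon$ lie in the single bracket $[0,\varepsilon]$, and there are at most $\exp\{K\log^2(1/\varepsilon)\}$ others when $\varepsilon$ is small. For large $n=2^J$, (13) shows that $\sup_{\mathcal F}|\mathbb G_nf|\ge n^{1/4}/64$ with probability at least $1/2$. ∎

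We finally return to the Bernstein estimator (2). Fix $d\ge2$ and $\Gamma\ge2^{d+1}$. Let $\mathcal P_D$ be the class of stationary sequences in $\mathbb R^D$, $D\ge d$, with the following properties:

- The margins are continuous, and $\alpha\le a$.
- Every $c_A$ is twice continuously differentiable on $[0,1]^d$, with first and second partial derivatives bounded by $\Gamma$.

Put

$$\mathcal E_n=\max_{|A|=d}\ \sup_{s\in[0,1]^d}|\hat c_A(s)-c_A(s)| .$$

**Proposition 6** (Bernstein Density Copula in High Dimension).

*(i) Assume (1). If $\log D_n\le\kappa\log n\,\log(1/a(n))$ with $\kappa$ small enough, there is a sequence $k_n\to\infty$ for which $\sup_{\mathcal P_{D_n}}E\mathcal E_n\to0$.*

*(ii) Assume (1). If $\log D_n\ge K\log n\,\log(1/a(n))$ with $K$ large enough, the worst-case risk over $\mathcal P_{D_n}$ of every estimator of $(c_A)_A$ stays bounded away from zero, even when the margins are known.*

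*(iii) If $a(h)=a_0h^{-b}$ with $a_0\ge1$ and $b>1$, then for all $k\ge1$ and $n\ge2$,*

$$\sup_{\mathcal P_D}E\mathcal E_n\le K\Big\{\frac1k+k^d\sqrt{\frac{\log(nD)}n}\,e^{K\log D/\log n}\Big\}.$$

**Proof.** Let $S_{tj}=F_j(X_{tj})$. Let $e_n$ be the largest, over $A$, of the uniform distances between $C_A$ and the empirical distribution function of $(S_{tj})_{j\in A}$. Copulas are 1-Lipschitz in each argument. A grid of mesh $1/n$ therefore gives

$$Ee_n\le\overline{\mathcal R}_n(N)+d/n,\qquad N=\{D(n+1)\}^d .$$

Almost surely, $|F_{nj}(X_{tj})-S_{tj}|\le e_n$ for all $t$ and $j$, whether or not there are ties. Hence the distribution functions $\hat C_A$ and $C_A$ differ by at most $(d+1)e_n$. Their masses on any cell differ by at most $2^d(d+1)e_n$.

Replacing $\hat C_A$ by $C_A$ in (2) gives $Ec_A(W)$. Here $W_j=(V_j+U_j)/k$, where $V_j$ is binomial with parameters $(k-1,s_j)$, $U_j$ is uniform on $[0,1]$, and all are independent. Since $|EW_j-s_j|\le1/k$ and $E(W_j-s_j)^2\le1/k$, Taylor's formula yields $|Ec_A(W)-c_A(s)|\le K/k$. Thus

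$$E\mathcal E_n\le K\big\{k^{-1}+k^d(\overline{\mathcal R}_n(N)+n^{-1})\big\}.$$

Proposition 4 now gives (iii). Proposition 3 gives (i), with $k_n=\lceil(\overline{\mathcal R}_n(N)+1/n)^{-1/(d+1)}\rceil$.

For (ii), use the $\lfloor D/2\rfloor$ bivariate sequences from the proof of Proposition 3(ii), adding an i.i.d. uniform coordinate if $D$ is odd. All margins are uniform. Each $c_A$ is a product of at most $d/2$ Farlie–Gumbel–Morgenstern densities in disjoint variables, so the sequence belongs to $\mathcal P_D$. Integrating an estimator of $c_A$, for a set $A$ containing the $i$-th pair, gives an estimator of $Eg_i$ whose error is no larger. The claim follows from (14). ∎

## 4 Conclusion

For bounded functions and mixing rates satisfying (1), the number of means that strongly mixing data can estimate simultaneously is $\exp\{\Theta(\log n\,\log(1/a(n)))\}$. This is much larger than union bounds suggest and much smaller than $\beta$-mixing allows. For summable polynomial rates, the same maximal inequality gives the minimax risk and the entropy threshold for the bracketing central limit theorem. It also shows that the rank-based Bernstein density copula remains consistent in essentially the largest dimension in which any estimator can be.

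The constants in the exponents of our upper and lower bounds do not match, and we have not optimized the power of $k$ in Proposition 6. Exact constants and sharp results for unbounded functions remain open.
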